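\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathrm{res}}
\DeclareMathOperator{\Var}{Var}

\title{Causal Survival Forests with Negative Controls:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theory of the negative-control causal survival forest (NC-CSF) of Gao et al. Their main theorem asserts that, within a subgroup, the cross-fitted estimator is equivalent to its oracle version and asymptotically normal around a weighted treatment effect. We give short, self-contained proofs of the identification of this effect and of the oracle limit, both at full strength. The remaining assertion, oracle equivalence, is false. It fails in an uncensored model with binary variables, in which no estimator has the asserted limit for all parameter values. Our proof instead yields the missing first-order term under the original rate assumptions, and hence a necessary and sufficient condition for the full conclusion. The argument rests on one conditional expectation, the product rule, and the expansion of a quadratic.
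\end{abstract}

\section{Introduction}

Causal survival forests \cite{csf} estimate heterogeneous treatment effects from censored data by regressing an outcome residual on a treatment residual \cite{robinson,nie}. Proximal causal inference \cite{miao,cui} handles unmeasured confounding through bridge functions of negative controls. It has been developed for conditional effects \cite{sverdrup} and for survival curves \cite{yct,brahma}.

Gao et al.\ \cite{gao} combine the two approaches in NC-CSF. Their theory has three steps: the score identifies a weighted effect (their Proposition~3.3), it is Neyman orthogonal (Proposition~3.5), and the subgroup estimator has the oracle normal limit (Proposition~3.6, the main theorem). Their proof splits the score into three terms and factorizes each, imports the censoring correction from \cite{csf}, and differentiates in five nuisance functions with the help of a censoring martingale. We know of no other proof.

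We give a more direct argument. It does not establish the main theorem as stated, because that statement is false. Our contributions are the following.
\begin{enumerate}
\item \textit{Identification.} Conditioning on the treatment and its proxy, together with the confounders, reduces identification to one subtraction. The equation defining the treatment bridge is not needed.
\item \textit{Theory.} The score is quadratic in the two residuals, so we expand it exactly, without martingales or pathwise derivatives. This proves the oracle limit and determines when the cross-fitted estimator is equivalent to the oracle (Theorem~\ref{thm:main}).
\item \textit{Counterexamples.} We disprove Propositions~3.5 and~3.6 of \cite{gao}, and show that changing the estimator cannot restore the asserted limit.
\end{enumerate}

Several ingredients are known. Lemma~\ref{lem:bridge} is a proximal form of Robinson's decomposition \cite{robinson}. The double robustness of the censoring transformation is proved by Rubin and van der Laan \cite{rubin}, and the bias formula \eqref{eq:c} is a case of Sandqvist \cite[Theorem~2.1]{sandqvist}. We reprove it in a few lines, using a Stieltjes form like that of Ying \cite{ying}. The foldwise use of Chebyshev's inequality is the usual cross-fitting argument \cite{dml}.

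\paragraph{Organization.} Section~\ref{sec:background} fixes the setting and Section~\ref{sec:method} states the positive results. Section~\ref{sec:counter} gives the counterexamples and Section~\ref{sec:discussion} discusses the consequences. Proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Problem Formulation}

Units are i.i.d., with treatment $A\in\{0,1\}$, covariates $X$, a latent confounder $U$, and negative controls $W$ and $Z$. Put $V=(X,W,Z,A)$. The potential event and censoring times are $T(a)$ and $C(a)$, with $T=T(A)$ and $C=C(A)$. For a horizon $h$, the outcome $G(a)$ is either $T(a)\wedge h$ or $\one\{T(a)>h\}$. Write
\[
G=G(A),\qquad \mu_a=\E[G(a)\mid X,U],\qquad \tau(X,U)=\mu_1-\mu_0 .
\]
Expectations and ratios that appear in a statement are assumed to exist. The symbol $\int_0^y$ denotes integration over $(0,y]$.

\subsection{Causal Survival Forest Preliminaries}

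As in \cite{gao}, we assume $C\perp T\mid V$. The function $S_C(t)=\P(C>t\mid V)$ is positive on $[0,h]$, with hazard $\lambda_C$ and cumulative hazard $\Lambda_C$. Let $\rho(t)=\E[G\mid T>t,V]$. Since $G$ is nondecreasing in $T$, the function $\rho$ is nondecreasing, and we extend it monotonically where the conditioning event is null.

Put $Y^{(h)}=T\wedge C\wedge h$, $\Delta^{(h)}=\one\{C>T\wedge h\}$ and $K=1/S_C$. Since $dK=d\Lambda_C/S_C$, the censoring-corrected outcome is
\begin{equation}\label{eq:Gamma}
\Gamma=\bigl\{\Delta^{(h)}G+(1-\Delta^{(h)})\rho(Y^{(h)})\bigr\}K(Y^{(h)})-\int_0^{Y^{(h)}}\rho\,dK .
\end{equation}

\subsection{Negative Controls and Bridge Functions Preliminaries}

The negative controls satisfy
\begin{equation}\label{eq:nc}
(A,Z)\perp (T(a),C(a),W)\mid X,U,\qquad a=0,1 .
\end{equation}
The bridges $f_a=f_a(W,X)$ and $q=q(Z,X)$ satisfy
\begin{equation}\label{eq:bridge}
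\E[f_a\mid X,U]=\mu_a,\qquad \E[q\mid X,U]=\P(A=1\mid X,U).
\end{equation}
The NC-CSF residuals are
\[
R=A-q,\qquad Y^{\res}=\Gamma-m,\qquad\text{where } m=qf_1+(1-q)f_0 .
\]
In \cite{gao}, $m$ is subtracted from $G$ and $\rho$ inside \eqref{eq:Gamma}. This gives the same residual because $K(y)-\int_0^y dK=1$.

\begin{remark}[The function $m$]\label{rmk:m}
Our $m$ is the one used in the proofs and algorithms of \cite{gao}. Section~3.1 of that paper writes $m=\E[G\mid X,W,Z]$ instead. Under that reading even identification fails, as we check after the proof of Proposition~\ref{prop:lower}. The two readings coincide in Examples~\ref{ex:bridge} and~\ref{ex:cens}.
\end{remark}

\section{Method}\label{sec:method}

\subsection{Oracle NC-CSF}

One identity deals with confounding and another with censoring.

\begin{lemma}\label{lem:bridge}
$\E[G-m\mid X,U,Z,A]=R\,\tau(X,U)$.
\end{lemma}

\begin{lemma}\label{lem:cens}
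Given $V$, let $\widehat\rho$ be bounded on $[0,h]$, and let $\widehat S_C$ be a survival function with $\widehat S_C(0)=1$ and $\widehat S_C(h)>0$. Define $\widehat\Gamma$ by \eqref{eq:Gamma} with $\widehat\rho$ and $\widehat K=1/\widehat S_C$, and put $r=S_C\widehat K$. Then
\begin{equation}\label{eq:cens}
\E[\widehat\Gamma\mid V,T]=G+\int_0^{T\wedge h}(G-\widehat\rho)\,dr .
\end{equation}
In particular, $\E[\Gamma\mid V]=\E[G\mid V]$. Write $c=\E[\widehat\Gamma-G\mid V]$. If $\widehat S_C$ has a hazard $\widehat\lambda_C$, then
\begin{equation}\label{eq:c}
c=\int_0^h \P(T>t\mid V)\,(\rho-\widehat\rho)\,(\widehat\lambda_C-\lambda_C)\,r\,dt .
\end{equation}
\end{lemma}

The next result contains \cite[Proposition~3.3]{gao}, including the censored case.

\begin{proposition}[Identification]\label{prop:id}
For every function $b$ of $(X,Z,A)$,
\begin{equation}\label{eq:key}
\E[b\,Y^{\res}\mid X]=\E[b\,R\,\tau(X,U)\mid X].
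\end{equation}
Hence the score $R(Y^{\res}-tR)$ has conditional mean zero given $X$ at
\[
t=\tau^w(X)=\frac{\E[R^2\tau(X,U)\mid X]}{\E[R^2\mid X]} .
\]
If $\tau(x,u)$ does not depend on $u$, then $\tau^w(x)$ equals it.
\end{proposition}

\subsection{Empirical NC-CSF}

Let $\cS$ be a subgroup that is fixed or learned from independent data. We condition on $\cS$ and on which units belong to it, and let $n\to\infty$ be their number. Write $\E_\cS$ for expectation over a new unit given $X\in\cS$, with fitted functions held fixed, and $\|\cdot\|$ for the corresponding $L_2$ norm. Define
\[
\kappa=\E_\cS[R^2],\qquad
\tau_\cS^w=\frac{\E_\cS[R^2\tau(X,U)]}{\kappa},\qquad
\psi=R(Y^{\res}-\tau_\cS^wR),\qquad
\sigma_\cS^2=\frac{\Var_\cS(\psi)}{\kappa^2}.
\]
The oracle and cross-fitted estimators are the least-squares slopes over the units in $\cS$,
\[
\widetilde\tau_\cS=\frac{\sum_i R_iY_i^{\res}}{\sum_i R_i^2},\qquad
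\widehat\tau_\cS=\frac{\sum_i \widehat R_i\widehat Y_i^{\res}}{\sum_i \widehat R_i^2}.
\]
Here $\widehat R=A-\widehat q$ and $\widehat Y^{\res}=\widehat\Gamma-\widehat m$ use fits from outside the unit's fold, and the number of folds is fixed. The hypotheses of \cite[Proposition~3.6]{gao} are:
\begin{enumerate}
\item[(C1)] Outcomes, covariates and nuisance functions are bounded, and censoring survival functions are bounded away from zero on $[0,h]$.
\item[(C2)] $\kappa$ is bounded away from zero.
\item[(C3)] The $L_2$ errors of $\widehat q,\widehat m,\widehat S_C,\widehat\rho,\widehat\Lambda_C$ are $o_p(n^{-1/4})$.
\end{enumerate}
We fix three conventions that are left unspecified there. The lower bound in (C1) covers $\widehat S_C$ as well as $S_C$. The estimate $\widehat\Lambda_C$ is the cumulative hazard of $\widehat S_C$. The error of a function of time is the $L_2$ norm of its supremum over $[0,h]$. Examples~\ref{ex:bridge} and~\ref{ex:cens} have uniformly small errors, so they do not depend on this choice of $L_2$ norm.

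The conclusion claimed in \cite{gao} is
\begin{equation}\label{eq:claim}
\widehat\tau_\cS-\widetilde\tau_\cS=o_p(n^{-1/2})
\qquad\text{and}\qquad
\sqrt n\,(\widehat\tau_\cS-\tau_\cS^w)\overset{d}{\longrightarrow}N(0,\sigma_\cS^2).
\end{equation}
If $\cS$ changes with $n$, limits are understood along sequences on which $\sigma_\cS$ converges.

\subsection{Theories}

Put $\delta_q=\widehat q-q$ and $\delta_m=\widehat m-m$. For each fold, define
\begin{equation}\label{eq:B}
B=\E_\cS\Bigl[R\,\bigl\{c-\delta_m-\bigl(\tau(X,U)-2\tau_\cS^w\bigr)\delta_q\bigr\}\Bigr].
\end{equation}
Let $B_n$ be the average of these numbers, weighted by each fold's share of the $n$ units.

\begin{theorem}[Corrected limit theorem]\label{thm:main}
Under (C1) and (C2), $\sqrt n\,(\widetilde\tau_\cS-\tau_\cS^w)\overset{d}{\to}N(0,\sigma_\cS^2)$. If (C3) also holds, then
\[
\widehat\tau_\cS-\widetilde\tau_\cS=\frac{B_n}{\kappa+o_p(1)}+o_p(n^{-1/2}).
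\]
Consequently, \eqref{eq:claim} holds if and only if $B_n=o_p(n^{-1/2})$.
\end{theorem}

\begin{corollary}\label{cor:when}
Assume (C1)--(C3), and suppose that $\widehat S_C$ has a hazard with
\begin{equation}\label{eq:hazard}
\E_\cS\int_0^h(\widehat\lambda_C-\lambda_C)^2\,dt=o_p(n^{-1/2}).
\end{equation}
Then \eqref{eq:claim} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\|\delta_q\|+\|\delta_m\|=o_p(n^{-1/2})$;
\item[(b)] $\delta_q$ depends only on $X$, and $\delta_m$ only on $(X,W)$;
\item[(c)] $\P(A=1\mid X,U,Z)=q$ almost surely on $\{X\in\cS\}$.
\end{enumerate}
Conversely, let $\cS$ be fixed, and assume the completeness condition that $\E[v(X,U)\mid X,W]=0$ implies $v(X,U)=0$ for bounded $v$. If \eqref{eq:claim} holds for all estimates satisfying (C1)--(C3) and \eqref{eq:hazard}, then (c) holds.
\end{corollary}

By \eqref{eq:nc}, case (c) makes treatment ignorable given $(X,Z)$. Thus, under completeness, these rates guarantee \eqref{eq:claim} only if adjusting for $(X,Z)$ already removes the confounding.

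\begin{remark}[The gap in the original proof]
The proof of \cite[Proposition~3.5]{gao} verifies that $\E[R\mid X]=\E[Y^{\res}\mid X]=0$. This gives orthogonality to perturbations of $q$ and $m$ that depend only on $X$. Their estimation errors also depend on the proxies, and $\E[R\,\delta_m\mid X]$ need not vanish.
\end{remark}

\section{Counterexamples}\label{sec:counter}

Throughout this section $X$ is constant, $\cS$ is the whole population, $h=1$, and $G(a)=\one\{T(a)>1\}$.

\subsection{Data-Generating Mechanism}

Let $U$ be uniform on $\{-1,1\}$. Given $U$, let $2A-1$, $Z$ and $W$ be independent signs with means $U/4$, $U/2$ and $U/2$. Then $q=1/2+Z/4$ is a treatment bridge. We have $\Var(A\mid U)=15/64$ and $\Var(q\mid U)=3/64$, so
\begin{equation}\label{eq:moments}
\E[RA\mid U]=\tfrac{15}{64},\qquad
\E[Rq\mid U]=-\tfrac{3}{64},\qquad
\E[R^2\mid U]=\kappa=\tfrac{18}{64}.
\end{equation}
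Changing either proxy from $-1$ to $1$ multiplies the posterior odds of $U=1$ by $9$. Hence both completeness conditions of \cite{gao} hold. For the same reason, for each $(a,w)$ the two linear equations
\[
\E[g_a(U,w)\mid A=a,Z=z,W=w]=a-q(z),\qquad z=\pm1,
\]
have a solution $g_a(\pm1,w)$.

For small $|\beta|$, draw $G(0)$ and $G(1)$ given $(U,V)$ as independent Bernoulli variables with means $1/2+\beta g_a(U,W)$. Set $T(a)=1/2+G(a)$ and $C(a)=\infty$, and call the resulting law $P_\beta$. It satisfies \eqref{eq:nc} and overlap. Writing $\mu_a=\alpha_a+\gamma_aU$, the outcome bridges are $f_a=\alpha_a+2\gamma_aW$. By construction,
\begin{equation}\label{eq:family}
\Gamma=G,\qquad P_\beta(G=1\mid V)=\tfrac12+\beta R .
\end{equation}

\subsection{Results with Uncensored Data}

\begin{example}[Failure of oracle equivalence]\label{ex:bridge}
Take $\beta=0$, so that $f_0=f_1=m=1/2$ and $\tau_\cS^w=0$. Let $\widehat f_1=f_1+n^{-1/3}$, and use the true $f_0$, $q$ and survival functions. Then $\widehat m=m+n^{-1/3}q$, and (C1)--(C3) hold. By \eqref{eq:moments} and the law of large numbers,
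\[
n^{1/3}(\widehat\tau_\cS-\widetilde\tau_\cS)=-\frac{\sum_iR_iq_i}{\sum_iR_i^2}\longrightarrow\frac16 .
\]
So $\sqrt n\,(\widehat\tau_\cS-\tau_\cS^w)\to\infty$ in probability, and both parts of \eqref{eq:claim} fail. The derivative of the mean score in the direction $\delta_m=q$ is $3/64$, so orthogonality fails too.
\end{example}

Better nuisance estimates do not remove the difficulty. Under $P_\beta$ every nuisance function is affine in $\beta=\E[RG]/\kappa$, so a sample mean estimates all of them at rate $n^{-1/2}$. Nevertheless, the asserted variance cannot be attained.

\begin{proposition}\label{prop:lower}
No sequence of estimators $\check\tau_n$ based on the observed data satisfies $\sqrt n\,(\check\tau_n-\tau_\cS^w)\overset{d}{\to}N(0,\sigma_\cS^2)$ under $P_\beta$ for every $\beta$ in a neighborhood of zero.
\end{proposition}

\subsection{Results with Censored Data}

Condition \eqref{eq:hazard} cannot be omitted from Corollary~\ref{cor:when}, even when the bridges are known. The following is an explicit instance of the continuous-time obstruction discussed by Ying \cite{ying}.

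\begin{example}[Oscillating errors]\label{ex:cens}
Let $U,W,Z$ be constant and let $A$ be a fair coin. Let $T(0)=T(1)$ and $C(0)=C(1)$ be standard exponential, independent of each other and of $A$. Then $q=1/2$, $\kappa=1/4$ and $\rho(t)=e^{t-1}$. Put $\varepsilon=1/(\pi\lceil n^{1/3}\rceil)$. Use the true nuisance functions, except that in the treated arm
\[
\widehat\rho(t)=e^{t-1}\Bigl(1+\frac\varepsilon2\sin\frac t\varepsilon\Bigr),\qquad
\widehat S_C(t)=\frac{e^{-t}}{r(t)},\qquad
r(t)=1+\frac\varepsilon2\Bigl(1-\cos\frac t\varepsilon\Bigr).
\]
The hazard $\widehat\lambda_C=1+r'/r$ is positive, and all errors in (C3) are uniformly at most $\varepsilon$. In the treated arm, \eqref{eq:c} gives
\[
c=-\frac{\varepsilon}{4e}\int_0^1\sin^2(t/\varepsilon)\,dt=-\frac{\varepsilon}{8e}.
\]
Hence $B_n=-\varepsilon/(32e)$, and \eqref{eq:claim} fails by Theorem~\ref{thm:main}.
\end{example}

\section{Discussion}\label{sec:discussion}

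The NC-CSF score identifies the weighted effect, and the oracle estimator has the limit stated in \cite{gao}. Errors in the bridges enter at first order through \eqref{eq:B}. They may be negligible for a small leaf whose bridges are trained on a much larger sample, as in Corollary~\ref{cor:when}(a). In general, Proposition~\ref{prop:lower} shows that inference needs a different variance. The influence-function methods of \cite{cui,yct} account for bridge estimation when the target is unweighted.

Our results concern a fixed or honest subgroup. They do not address recursive splitting or the empirical comparisons in \cite{gao}. Condition \eqref{eq:hazard} is sufficient rather than necessary, and it excludes step-function estimates of $S_C$. Theorem~\ref{thm:main} covers those estimates, but $\E_\cS[Rc]$ must then be bounded by other means.

\begin{thebibliography}{99}
\small
\bibitem{bahadur} R.~R. Bahadur. On Fisher's bound for asymptotic variances. \emph{Annals of Mathematical Statistics}, 35:1545--1552, 1964.
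\bibitem{brahma} D.~Brahma, R.~Meng, L.~Carin, and R.~Henao. Flexible doubly robust proximal causal inference for censored outcomes. arXiv:2610.20893, 2026.
\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.
\bibitem{csf} Y.~Cui, M.~R. Kosorok, E.~Sverdrup, S.~Wager, and R.~Zhu. Estimating heterogeneous treatment effects with right-censored data via causal survival forests. \emph{Journal of the Royal Statistical Society B}, 85:179--211, 2023.
\bibitem{cui} Y.~Cui, H.~Pu, X.~Shi, W.~Miao, and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119:1348--1359, 2024.
\bibitem{gao} Z.~Gao, K.~Hong, L.~Ma, Q.~Wu, Z.~Izzo, and R.~Liu. Causal survival forests with negative controls. arXiv:2608.19749, August 2026.
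\bibitem{miao} W.~Miao, Z.~Geng, and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.
\bibitem{nie} X.~Nie and S.~Wager. Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108:299--319, 2021.
\bibitem{robinson} P.~M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954, 1988.
\bibitem{rubin} D.~Rubin and M.~J. van der Laan. A doubly robust censoring unbiased transformation. \emph{International Journal of Biostatistics}, 3(1), Article~4, 2007.
\bibitem{sandqvist} O.~L. Sandqvist. A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, 2024.
\bibitem{sverdrup} E.~Sverdrup and Y.~Cui. Proximal causal learning of conditional average treatment effects. arXiv:2301.10913, 2023.
\bibitem{ying} A.~Ying. Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739, 2023.
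\bibitem{yct} A.~Ying, Y.~Cui, and E.~Tchetgen Tchetgen. Proximal causal inference for marginal counterfactual survival curves. arXiv:2204.13144, 2022.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Identification and the Limit Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Condition on $(X,U,Z,A)$, which fixes $A$ and $q$. By \eqref{eq:nc} and \eqref{eq:bridge}, both $G(a)$ and $f_a$ have conditional mean $\mu_a$. So $G$ has mean $\mu_0+A\tau(X,U)$ and $m$ has mean $\mu_0+q\tau(X,U)$. Subtract.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cens}]
Given $(V,T)$, the time $y=T\wedge h$ is fixed and $C$ has the continuous survival function $S_C$. Averaging the three terms of $\widehat\Gamma$ over $C$ and applying the product rule gives
\[
G\,r(y)-\int_0^y\widehat\rho\,\widehat K\,dS_C-\int_0^y\widehat\rho\,S_C\,d\widehat K
=G\,r(y)-\int_0^y\widehat\rho\,dr .
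\]
This is \eqref{eq:cens}, because $r(y)=1+\int_0^y dr$. At the truth $r\equiv1$, so the integral vanishes. For \eqref{eq:c}, substitute $dr=r(\widehat\lambda_C-\lambda_C)\,dt$ and average over $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Since $b$ is a function of $V$, Lemma~\ref{lem:cens} lets us replace $Y^{\res}$ by $G-m$. Since it is also a function of $(X,U,Z,A)$, Lemma~\ref{lem:bridge} lets us replace $G-m$ by $R\tau(X,U)$. This proves \eqref{eq:key}. Taking $b=R$ gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\theta=\tau_\cS^w$, and let $\P_n$ be the average over the $n$ units. The score $\psi$ is bounded, and $\E_\cS\psi=0$ by \eqref{eq:key}. Also $\P_nR^2=\kappa+o_p(1)$. Therefore
\begin{equation}\label{eq:oracle}
\widetilde\tau_\cS-\theta=\frac{\P_n\psi}{\P_nR^2}=\frac{\P_n\psi}{\kappa}+o_p(n^{-1/2}),
\end{equation}
and the central limit theorem gives the first assertion.

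Next we bound $\delta_Y=\widehat Y^{\res}-Y^{\res}=\widehat\Gamma-\Gamma-\delta_m$. Let $M$ bound the nonnegative quantities $G,\rho,K,\widehat K$. Changing first $\widehat\rho$ to $\rho$ and then $\widehat K$ to $K$ in $\widehat\Gamma$ gives
\[
|\widehat\Gamma-\Gamma|\le 2M\sup_t|\widehat\rho-\rho|+3M\sup_t|\widehat K-K| .
\]
Here we used $|\int_0^y\rho\,d(\widehat K-K)|\le2M\sup_t|\widehat K-K|$, which holds because $\rho=\int_0^M\one\{\rho>s\}\,ds$ and each set $\{\rho>s\}$ is an interval. As $|\widehat K-K|\le M^2|\widehat S_C-S_C|$, (C3) gives $\|\delta_Y\|=o_p(n^{-1/4})$.

Now multiply out the fitted score $\widehat\psi=\widehat R(\widehat Y^{\res}-\theta\widehat R)$, using $\widehat R=R-\delta_q$:
\[
\widehat\psi=\psi+\ell-\delta_q(\delta_Y+\theta\delta_q),
\qquad
\ell=R\,\delta_Y-\delta_q\,(Y^{\res}-2\theta R).
\]
Fix a fold and condition on its training data, so that its units are i.i.d. By Cauchy--Schwarz the last term of $\widehat\psi$ has $L_1$ norm $o_p(n^{-1/2})$, so by Markov's inequality it contributes $o_p(n^{-1/2})$ to $\P_n\widehat\psi$. By Lemma~\ref{lem:cens}, $\E[\delta_Y\mid V]=c-\delta_m$. Together with \eqref{eq:key} for $b=\delta_q$, this gives $\E_\cS\ell=B$. Since $\|\ell\|=o_p(1)$, Chebyshev's inequality shows that $\ell-B$ also contributes $o_p(n^{-1/2})$.

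Finally, $\P_n\delta_q^2=o_p(1)$ by Markov's inequality, so $\P_n\widehat R^2=\kappa+o_p(1)$. Summing over the folds,
\[
\widehat\tau_\cS-\theta=\frac{\P_n\widehat\psi}{\P_n\widehat R^2}
=\frac{\P_n\psi+B_n+o_p(n^{-1/2})}{\kappa+o_p(1)} .
\]
Subtract \eqref{eq:oracle} and use $\P_n\psi=O_p(n^{-1/2})$. The last assertion follows because $\kappa$ is bounded above and away from zero.
\end{proof}

\subsection{Conditions for Oracle Equivalence and the Lower Bound}

\begin{proof}[Proof of Corollary~\ref{cor:when}]
By \eqref{eq:c}, \eqref{eq:hazard} and Cauchy--Schwarz, $\E_\cS|c|=o_p(n^{-1/2})$. The other terms of \eqref{eq:B} are $o_p(n^{-1/2})$ in case (a). They vanish in case (b), since \eqref{eq:nc} and \eqref{eq:bridge} give $\E[R\mid X,U,W]=0$. They vanish in case (c), since then \eqref{eq:nc} gives $\E[R\mid X,U,W,Z]=0$.

For the converse, let $s=\E[R\mid X,W,Z]$. Take $\widehat m=m+n^{-1/3}s$, with all other estimates exact. Then $B_n=-n^{-1/3}\E_\cS[s^2]$, so Theorem~\ref{thm:main} forces $s=0$ on $\{X\in\cS\}$. Let $g(X,Z)$ be bounded and zero for $X\notin\cS$, and put $v=\E[Rg\mid X,U]$. By \eqref{eq:nc}, $v=\E[Rg\mid X,U,W]$, so
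\[
\E[v\mid X,W]=\E[sg\mid X,W]=0 .
\]
Completeness gives $v=0$. As $g$ is arbitrary, $\E[R\mid X,U,Z]=0$ on $\{X\in\cS\}$, which is (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the following case of Le Cam's theorem on superefficiency, as proved by Bahadur \cite{bahadur}. Let $p_\beta$ be positive probability mass functions on a finite set, smooth in $\beta$ on an open interval, with Fisher information $I(\beta)>0$. If estimators based on $n$ i.i.d.\ observations satisfy $\sqrt n(\check\beta_n-\beta)\overset{d}{\to}N(0,v(\beta))$ for every $\beta$, then $v(\beta)I(\beta)\ge1$ for almost every $\beta$.

Under $P_\beta$, the weight $\E[R^2\mid U]$ is constant, so $\tau_\cS^w=\E[\tau(X,U)]$. By \eqref{eq:family}, \eqref{eq:nc} and \eqref{eq:moments},
\[
\tfrac{18}{64}\,\beta=\E[RG]=\E\bigl[R\{\mu_0+A\tau(X,U)\}\bigr]=\tfrac{15}{64}\,\tau_\cS^w .
\]
Thus $\tau_\cS^w=6\beta/5$. The observed data are equivalent to $(V,G)$, and the law of $V$ does not depend on $\beta$. So \eqref{eq:family} gives
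\[
I(\beta)=\E\left[\frac{R^2}{1/4-\beta^2R^2}\right],\qquad I(0)=4\kappa .
\]
The variance $\sigma_\cS^2(\beta)$ is a polynomial in $\beta$. At $\beta=0$ we have $\psi=R(G-1/2)$, so $\sigma_\cS^2(0)=1/(4\kappa)$.

If $\check\tau_n$ existed, the theorem applied to $\check\beta_n=5\check\tau_n/6$ would give $\sigma_\cS^2(\beta)I(\beta)\ge36/25$ for almost every small $\beta$. The left side is continuous and equals $1$ at $\beta=0$, a contradiction.
\end{proof}

The same family justifies Remark~\ref{rmk:m}. With $m=\E[G\mid W,Z]$, equation \eqref{eq:family} puts the root of the mean score at $\beta\,\E[\Var(R\mid W,Z)]/\kappa$. This has absolute value at most $|\beta|$, so it differs from $\tau_\cS^w=6\beta/5$ whenever $\beta\ne0$.

\end{document}
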